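\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\La}{\mathcal L}
\newcommand{\Sh}{\hat{\mathcal S}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\lc}{\check\lambda}

\title{A Short Convergence Proof for Safe Primal-Dual Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of an unknown strongly convex function under one unknown smooth convex constraint, when feedback is noisy and every query must be feasible. Usmanova and Levy showed that a primal-dual method solves this problem with $O(\log(1/\e))$ dual updates and $\tilde O(\e^{-2})$ samples. We give a short, self-contained proof of their theorem. Safety follows from one induction, and the iteration bound from one telescoping sum. The proof does not use the dual function, an optimal multiplier or second derivatives, and it does not divide the run into phases. It gives the original iteration bound with explicit constants.
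\end{abstract}

\section{Introduction}

\paragraph{Motivation}
When a running system is tuned by experiment, each trial setting has to respect a safety constraint, although the constraint is seen only through noisy measurements. Lagrangian methods are attractive here because their gradient noise stays bounded near the boundary of the feasible set. \citet{UL25} made such a method safe. Their Strongly-Convex Safe Algorithm (SCSA) starts from a large multiplier and lowers it slowly enough that each new Lagrangian minimizer lies in a ball already known to be feasible. Their main theorem (Theorem~13, with the safety statement in Theorem~12) says that logarithmically many such updates give an approximate KKT point.

\paragraph{Existing work}
An earlier safe method uses logarithmic barriers \citep{UAKK24}. For one linear resource constraint and exact responses, \citet{M16} showed that dual gradient steps from a high price keep the primal iterates feasible, and they derived a linear rate from the curvature of the dual function. Curvature of the dual under nonlinear constraints is studied by \citet{YN15}, \citet{G20} and \citet{ECR24}. The analysis of SCSA obtains it from a formula for the dual Hessian, as does the online work of \citet{HUL25}. Bisection and cutting planes in the dual also need only logarithmically many updates \citep{UKKL21,X20}, but may visit infeasible points. The only proof of the SCSA theorem that we know of is the original one.

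\paragraph{Research motivation}
That proof follows the distance from the current multiplier $\lambda_t$ to the optimal multiplier $\lambda^*$. It shows that the dual function is smooth and locally strongly concave, bounds the time needed to enter the region of strong concavity, and proves a contraction there. It then converts the distance back into the stopping rule, separately for $\lambda^*=0$ and $\lambda^*>0$. Yet the stopping rule involves only the multiplier and the constraint slack. \emph{Can we argue with these two numbers alone?}

\paragraph{Our contribution}
We show that we can. Let $s_t$ be the slack, and $v_t$ the norm of the constraint gradient, at the Lagrangian minimizer for $\lambda_t$. A dual update lowers $\lambda_t$ by at least a multiple of $s_t$, and it lowers $\ln s_t$ by at least a multiple of $v_t^2$. By Slater's condition, $s_t$ and $v_t$ cannot both be small. Hence a fixed combination of $\lambda_t$ and $\ln s_t$ drops by a constant in every iteration, which bounds the number of iterations. Table~\ref{tab} compares the two proofs.

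\begin{table}[t]
\centering
\caption{Ingredients of the two proofs of the iteration bound.}
\label{tab}
\medskip
\begin{tabular}{lll}
\toprule
 & \textbf{\citet{UL25}} & \textbf{This work}\\
\midrule
Dual function & gradient, smoothness, Hessian & not used\\
Strong duality & used & not used\\
Phases of the run & two & one\\
Cases $\lambda^*=0$ and $\lambda^*>0$ & treated separately & $\lambda^*$ does not appear\\
\bottomrule
\end{tabular}
\end{table}

The new part is this counting argument. The algorithm, the safe initialization by descent, the chain of safety balls and the passage from a KKT point to the objective gap are due to Usmanova and Levy, and we prove what we need of them from scratch. Three parameter settings in their statement need small repairs, listed after Algorithm~\ref{alg}. We also recover the $\tilde O(\e^{-2})$ sample complexity. Their reductions of other problem classes to SCSA are separate results, which we do not revisit.

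\section{Problem Formulation}

For differentiable $f,g:\R^d\to\R$, the problem is
\[
\min_{x\in\R^d} f(x)\quad\text{s.t.}\quad g(x)\le 0,
\]
and all queries must lie in $\X:=\{x:g(x)\le0\}$. We write $x^*$ for the solution, $f^*:=f(x^*)$ and $\La(x,\lambda):=f(x)+\lambda g(x)$.

\paragraph{Feedback}
A query at $x\in\X$ returns unbiased estimates of $f(x)$, $g(x)$ and their gradients, with fresh randomness at each query. Value errors are $\sigma$-sub-Gaussian. Gradient errors have mean squared Euclidean norm at most $\hat\sigma^2$.

\paragraph{Assumptions}
The following are in force throughout.

\begin{assumption}
The objective $f$ is $\mu_f$-strongly convex and $M_f$-smooth. The constraint $g$ is convex and $M_g$-smooth, and its restriction to $\X$ is $L_g$-Lipschitz.
\end{assumption}

\begin{assumption}
We are given $x_0$ and $\alpha,\Delta_f>0$ with $g(x_0)\le-\alpha$ and $f(x_0)-f^*\le\Delta_f$.
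\end{assumption}

For the analysis only, fix any $\tilde x$, $\beta>0$ and $R$ with
\[
g(\tilde x)\le-\beta,\qquad \|\tilde x-x^*\|\le R .
\]
One may take $\tilde x=x_0$, so that $R$ bounds the initial distance to the solution. One may also take a minimizer of $g$, and let $R$ bound the diameter of $\X$.

\paragraph{Optimality criteria and sample complexity}
A pair $(x,\lambda)\in\X\times\R_+$ is an \emph{$(\e_p,\e_c)$-approximate KKT point} if $\|\nabla_x\La(x,\lambda)\|\le\e_p$ and $-\lambda g(x)\le\e_c$. Sample complexity counts all oracle queries. The notation $\tilde O$ hides logarithms and constants of the problem.

\section{Preliminaries}

Put $\lc:=\Delta_f/\alpha$, $M(\lambda):=M_f+\lambda M_g$ and $M:=M(\lc)$. For $\lambda\ge0$, the function $\phi=\La(\cdot,\lambda)$ is $\mu_f$-strongly convex and $M(\lambda)$-smooth. Its minimizer $x_\lambda$ therefore satisfies the textbook inequalities \citep[Section~2.1]{N04}
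\begin{equation}\label{eq:std}
\mu_f^2\|x-x_\lambda\|^2\le 2\mu_f\big(\phi(x)-\phi(x_\lambda)\big)\le\|\nabla\phi(x)\|^2\le 2M(\lambda)\big(\phi(x)-\phi(x_\lambda)\big)
\qquad (x\in\R^d).
\end{equation}

\paragraph{One dual step}
The first lemma describes what happens when the multiplier is lowered. Part~(a) is a standard perturbation bound; see, e.g., \citet[Lemma~3.2]{UKKL21}. Part~(b) is a finite-difference substitute for dual curvature. Part~(c) refines an estimate of Usmanova and Levy, who use the diameter of $\X$.

\begin{lemma}\label{lem:step}
Let $0\le\lambda'<\lambda\le\lc$. Put $h=\lambda-\lambda'$, $y=x_\lambda$, $y'=x_{\lambda'}$ and $v=\|\nabla g(y)\|$, and suppose that $y\in\X$. Then
\[
\text{\rm(a)}\ \ \|y'-y\|\le\frac{hv}{\mu_f},\qquad
\text{\rm(b)}\ \ g(y')-g(y)\ge\frac{hv^2}{2M},\qquad
\text{\rm(c)}\ \ \beta\le-g(y)+Rv .
\]
\end{lemma}

\begin{proof}
Since $\nabla f(y)=-\lambda\nabla g(y)$, the gradient of $\La(\cdot,\lambda')$ at $y$ has norm $hv$. So \eqref{eq:std} gives (a), and also
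\[
\frac{h^2v^2}{2M}\le\La(y,\lambda')-\La(y',\lambda')
=\underbrace{\La(y,\lambda)-\La(y',\lambda)}_{\le0}+h\big(g(y')-g(y)\big),
\]
which proves (b). As $f$ is convex and $y$ is feasible,
$\lambda\la\nabla g(y),y-x^*\ra=\la\nabla f(y),x^*-y\ra\le f^*-f(y)\le0$.
Convexity of $g$ now gives (c):
\[
g(y)+\beta\le\la\nabla g(y),y-\tilde x\ra\le\la\nabla g(y),x^*-\tilde x\ra\le Rv.\qedhere
\]
\end{proof}

\paragraph{Safety set}
Let $\mathbb B(x,r)$ be the closed ball with center $x$ and radius $r$.

\begin{lemma}\label{lem:ball}
If $g(x)\le-a<0$, then $\mathbb B(x,a/L_g)\subseteq\X$.
\end{lemma}

\begin{proof}
Otherwise the segment from $x$ to an infeasible point of the ball contains a point $w$ with $g(w)=0$ and $\|w-x\|<a/L_g$. This contradicts the Lipschitz bound on $\X$.
\end{proof}

\section{Strongly-Convex Problem}

Algorithm~\ref{alg} is SCSA, written in terms of the estimated slack $a_t=-\hat g(x_t)$.

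\begin{algorithm}[ht]
\caption{SCSA \citep{UL25}, with target accuracies $\e_p,\e_c,\e>0$}
\label{alg}
\smallskip
\emph{Initialization:} $\gamma=\mu_f/(8L_g^2)$, \ $\lambda_1=\lc$, \ $a_0=\min\{\alpha,\,2\gamma\alpha^2/\lc\}$.
\begin{enumerate}
\item[0.] Get $x_1$ by running $\check{\mathcal A}$ on $\La(\cdot,\lc)$ from $x_0$, to accuracy $\eta_1=\mu_fa_0^2/(128L_g^2)$.
\end{enumerate}
\textbf{For} $t=1,2,\dots$
\begin{enumerate}\setlength{\itemsep}{2pt}
\item Compute an upper estimate $\hat g(x_t)$ with tolerance $\epsilon_t\le a_{t-1}/8$, and put $a_t=-\hat g(x_t)$.
\item Put $\Sh(x_t)=\mathbb B(x_t,a_t/L_g)$.
\item Put $\lambda_{t+1}=\max\{\lambda_t-\gamma a_t,0\}$. The iteration is \emph{final} if $a_t\lambda_{t+1}\le\e_c/3$.
\item Get $x_{t+1}$ by running $\mathcal A$ on $\La(\cdot,\lambda_{t+1})$ over $\Sh(x_t)$ from $x_t$, to accuracy
\[
\eta_{t+1}=\begin{cases}
\mu_fa_t^2/(128L_g^2)&\text{if the iteration is not final,}\\
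\min\{\e_p^2/(2M(\lambda_{t+1})),\ \e/2\}&\text{if it is final.}
\end{cases}
\]
\item If the iteration is final, \textbf{return} $(\bar x,\bar\lambda)=(x_{t+1},\lambda_{t+1})$.
\end{enumerate}
\end{algorithm}

The starting multiplier, step size, safety sets and tolerance rules inside the loop are the original ones. The three repairs are as follows; Appendix~\ref{app:examples} explains why each is needed.
\begin{itemize}
\item The original rules for $\epsilon_1$ and $\eta_1$ involve $\hat g(x_0)$, which SCSA never computes. We set it to $-a_0$. The resulting $\eta_1$ is below the original cap $\mu_f\alpha^2/(8L_g^2)$ and does not depend on the target accuracies.
\item The stopping threshold is $\e_c/3$ in place of $\e_c$, because $a_t$ can underestimate the slack of the output.
\item The last solve uses $\e_p^2/(2M(\bar\lambda))$ in place of $\mu_f\e_p^2/M(\bar\lambda)^2$. This asks no more of the solver if $M(\bar\lambda)\ge2\mu_f$, and at most a factor of two more otherwise.
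\end{itemize}

\paragraph{Internal algorithms}
Accuracy $\eta$ means a value within $\eta$ of the minimum over the solver's domain. The solver $\check{\mathcal A}$ is any descent method on $\R^d$: its queries and output satisfy $\La(z,\lc)\le\La(x_0,\lc)$. The solver $\mathcal A$ is any method whose queries and output stay in the given ball.

\paragraph{Estimating a constraint value}
Step~1 requires $g(x_t)\le\hat g(x_t)\le g(x_t)+\epsilon_t$. Average $n_t\ge8\sigma^2\epsilon_t^{-2}\ln(2/\delta')$ samples and add $\epsilon_t/2$. By the sub-Gaussian tail bound, this fails with probability at most $\delta'$.

Call a run \emph{accurate} if all calls to the estimator and the solvers meet their specifications. Our analysis of accurate runs is deterministic, and at each moment it uses only the calls already made. Suppose that the $j$-th call fails with probability at most $\delta/(2j^2)$, given any accurate past. A union bound over the first failure shows that the run is accurate with probability at least $1-\delta$. Theorems~\ref{thm:safe} and~\ref{thm:main} then hold together with this probability.

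\subsection{Safety}

Let $y_t:=x_{\lambda_t}$ be the exact minimizer and $s_t:=-g(y_t)$ its slack.

\paragraph{Safe dual initialization}
The preliminary step is safe, and it leaves a slack of known size.

\begin{lemma}\label{lem:init}
Every $z$ with $\La(z,\lc)\le\La(x_0,\lc)$ is feasible. Moreover, $a_0\le2s_1$.
\end{lemma}

\begin{proof}
We have $\La(x_0,\lc)\le f(x_0)-\Delta_f\le f^*$. If $g(z)>0$, some $w$ strictly between $x_0$ and $z$ has $g(w)=0$. Strict convexity then gives $f(w)=\La(w,\lc)<f^*$, which is impossible. In particular $y_1\in\X$, and \eqref{eq:std} gives
\[
\frac{\mu_f}{2}\|x_0-y_1\|^2\le\La(x_0,\lc)-\La(y_1,\lc)\le f^*-f(y_1)+\lc s_1\le\lc s_1 .
\]
Either $s_1\ge\alpha/2$, or $\|x_0-y_1\|\ge\alpha/(2L_g)$ and so $s_1\ge\gamma\alpha^2/\lc$.
\end{proof}

\paragraph{Safe transition}
The estimated slack stays comparable to the exact one, and the next minimizer stays in the safety set.

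\begin{lemma}\label{lem:track}
Every iteration $t$ of an accurate run satisfies
\[
0<a_{t-1}\le2s_t,\qquad \tfrac12s_t\le a_t\le\tfrac54s_t,\qquad y_{t+1}\in\Sh(x_t)\subseteq\X .
\]
\end{lemma}

\begin{proof}
We show by induction that iteration $t$ begins with
\begin{equation}\label{eq:inv}
x_t\in\X,\qquad \lambda_t>0,\qquad 0<a_{t-1}\le2s_t,\qquad L_g\|x_t-y_t\|\le a_{t-1}/8 .
\end{equation}
For $t=1$ this follows from Lemma~\ref{lem:init}, the value of $\eta_1$ and \eqref{eq:std}.

Assume \eqref{eq:inv}. Both $|g(x_t)-g(y_t)|$ and $\epsilon_t$ are at most $a_{t-1}/8\le s_t/4$, so $s_t/2\le a_t\le5s_t/4$. Lemma~\ref{lem:ball} gives $\Sh(x_t)\subseteq\X$. Since $y_t$ is interior to $\X$, we have $\|\nabla g(y_t)\|\le L_g$, and Lemma~\ref{lem:step}(a) with $h\le\gamma a_t$ gives $L_g\|y_{t+1}-y_t\|\le a_t/8$. Hence
\[
L_g\|y_{t+1}-x_t\|\le a_t/8+s_t/4\le a_t ,
\]
that is, $y_{t+1}\in\Sh(x_t)$. In particular $y_{t+1}$ is feasible, so $s_{t+1}\ge s_t-a_t/8\ge a_t/2$. It is also the minimizer sought in Step~4. If the iteration is not final, then $\lambda_{t+1}>0$, and the value of $\eta_{t+1}$ together with \eqref{eq:std} gives $L_g\|x_{t+1}-y_{t+1}\|\le a_t/8$. This is \eqref{eq:inv} for $t+1$.
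\end{proof}

Every query lies in the sublevel set of Lemma~\ref{lem:init} or in one of the balls $\Sh(x_t)$. We have thus proved the safety theorem.

\begin{theorem}[Usmanova and Levy, Theorem 12]\label{thm:safe}
In an accurate run of Algorithm~\ref{alg}, all iterates and all oracle queries are feasible, including those of the internal algorithms.
\end{theorem}

\subsection{Sample complexity}

We first count the outer iterations. Write $\ln_+u:=\max\{\ln u,0\}$.

\begin{theorem}[Usmanova and Levy, Theorem 13]\label{thm:main}
An accurate run of Algorithm~\ref{alg} stops after
\begin{equation}\label{eq:T}
T\le\bar T:=2+22\,\frac{L_g^2}{\mu_f}\,\frac{\lc}{\beta}+43\,\frac{L_g^2R^2}{\beta^2}\,\frac{M}{\mu_f}\,\ln_+\frac{64L_g^2\lc^2}{\mu_f\e_c}
\end{equation}
iterations and returns an $(\e_p,\e_c)$-approximate KKT point $(\bar x,\bar\lambda)$. If $\e_c\le\e/2$, then also $f(\bar x)-f^*\le\e$.
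\end{theorem}

\begin{proof}
Suppose that none of the iterations $1,\dots,n$ is final. Fix $t\le n$ and put $v_t=\|\nabla g(y_t)\|$. Since $\lambda_{t+1}>0$, Lemmas~\ref{lem:track} and~\ref{lem:step}(b) give
\begin{equation}\label{eq:progress}
\lambda_t-\lambda_{t+1}=\gamma a_t\ge\frac{\gamma s_t}{2},
\qquad
\ln\frac{s_t}{s_{t+1}}\ge\frac{s_t-s_{t+1}}{s_t}\ge\frac{\gamma v_t^2}{4M}.
\end{equation}
Lemma~\ref{lem:step}(c) says that $1\le s_t/\beta+Rv_t/\beta$. Applying $u\le u^2+\frac14$ to the last term, we get
\[
\frac34\le\frac{s_t}{\beta}+\frac{R^2v_t^2}{\beta^2}
\le\frac{2}{\gamma\beta}(\lambda_t-\lambda_{t+1})+\frac{4MR^2}{\gamma\beta^2}\ln\frac{s_t}{s_{t+1}} .
\]
The sum over $t<n$ telescopes:
\[
\frac34(n-1)\le\frac{2\lc}{\gamma\beta}+\frac{4MR^2}{\gamma\beta^2}\ln\frac{s_1}{s_n}.
\]
Here $s_1\le2\lc/\gamma$ by \eqref{eq:progress}. Also $\e_c<3a_n\lambda_{n+1}\le4s_n\lc$, because iteration $n$ is not final. So $s_1/s_n\le8\lc^2/(\gamma\e_c)$, and substituting $\gamma=\mu_f/(8L_g^2)$ gives $n+1\le\bar T$. This proves \eqref{eq:T}.

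The output lies in $\Sh(x_T)\subseteq\X$, and $a_{T-1}\le4a_T$ by Lemma~\ref{lem:track}. Hence
\[
-g(\bar x)\le-g(x_T)+a_T\le2a_T+a_{T-1}/8\le3a_T ,
\]
and the stopping rule gives $-\bar\lambda g(\bar x)\le\e_c$. Since $y_{T+1}\in\Sh(x_T)$, the point $\bar x$ minimizes $\La(\cdot,\bar\lambda)$ over $\R^d$ to accuracy $\eta_{T+1}$. So $\|\nabla_x\La(\bar x,\bar\lambda)\|\le\e_p$ by \eqref{eq:std}, and
\[
f(\bar x)\le\La(\bar x,\bar\lambda)+\e_c\le\La(x^*,\bar\lambda)+\eta_{T+1}+\e_c\le f^*+\e/2+\e_c.\qedhere
\]
\end{proof}

Bound \eqref{eq:T} is Eq.~(1) of \citet{UL25}, with their value $\mu_d=\beta^2/(4R^2M)$ inserted and the constants made explicit. The $O(\cdot)$ in their theorem statement abbreviates it, suppressing $L_g^2/\mu_f$ in the term $\lc/\beta$ and $M/M_f$ in front of the logarithm. If, as in that statement, the solvers are assumed accurate and each measurement fails with probability at most $\delta$, the union bound gives success probability at least $1-\bar T\delta$.

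\begin{corollary}\label{cor}
Let $0<\e\le1$, $\e_p=\e$, $\e_c=\e/2$ and $\epsilon_t=a_{t-1}/8$. Use the minibatch projected gradient method of Appendix~\ref{app:cor} for both solvers. With probability at least $1-\delta$, Algorithm~\ref{alg} makes $\tilde O(\e^{-2})$ queries, all feasible, and returns $\bar x\in\X$ with $f(\bar x)-f^*\le\e$.
\end{corollary}

This is the rate in $\e$ of their Corollary~14. The proof, a routine analysis of the internal solver, is in Appendix~\ref{app:cor}.

\begin{thebibliography}{99}
\bibitem[Xu(2020)]{X20}
Y.~Xu.
First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems.
arXiv:2010.02282, 2020.
\end{thebibliography}

\appendix

\section{Proof of Corollary~\ref{cor}}\label{app:cor}

\paragraph{The solver}
Each call minimizes $\phi=\La(\cdot,\lambda)$, with $\lambda\le\lc$, over a set $C$ that is a ball or $\R^d$. By Lemma~\ref{lem:track}, $C$ contains $y=x_\lambda$. A bound $D$ on the initial distance to $y$ is known. In Step~4 it is $a_t/L_g$, which is at most $5s_1/(4L_g)$ because $s_t$ is nonincreasing. In Step~0, the distance $r=\|x_0-y_1\|$ satisfies $\mu_fr^2/2\le\Delta_f+\lc L_gr$ by \eqref{eq:std}, so $D=\sqrt{2\Delta_f/\mu_f}+2\lc L_g/\mu_f$ works.

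For accuracy $\eta$, put $\xi=\mu_f\sqrt{\eta/(5M)}$. At the current point $z$, form an estimate $u$ with $\|u-\nabla\phi(z)\|\le\xi$. If $\|u\|\le2\xi$, return $z$; its gap is at most $9\xi^2/(2\mu_f)\le\eta$ by \eqref{eq:std}. Otherwise move to the projection $z^+$ of $z-u/M$ onto $C$. For $C=\R^d$ this is a descent step, since smoothness gives
\[
\phi(z^+)-\phi(z)\le-\|u\|(\|u\|-2\xi)/(2M)\le0 .
\]
Strong convexity and \eqref{eq:std} give $\la\nabla\phi(z),z-y\ra\ge\frac1{2M}\|\nabla\phi(z)\|^2+\frac{\mu_f}2\|z-y\|^2$. Expanding the square shows that $\|z-\nabla\phi(z)/M-y\|^2\le(1-\mu_f/M)\|z-y\|^2$. Projection is nonexpansive, so
\[
\|z^+-y\|\le\Big(1-\frac{\mu_f}{2M}\Big)\|z-y\|+\frac{\xi}{M}.
\]
After $\lceil(2M/\mu_f)\ln_+(\mu_fD/\xi)\rceil$ steps we therefore have $\|z-y\|\le3\xi/\mu_f$. We then return $z$, whose gap is at most $9M\xi^2/(2\mu_f^2)\le\eta$.

\paragraph{Gradient estimates}
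We use the median device of \citet{NY83}. One sample of $\nabla\phi(z)$ has mean squared error at most $V=(1+\lc)^2\hat\sigma^2$. By Chebyshev's inequality, a mean of at least $36V/\xi^2$ samples is within $\xi/3$ of $\nabla\phi(z)$ with probability at least $3/4$. By Hoeffding's inequality, more than half of $m$ independent such means have this property, except with probability $e^{-m/8}$. On this event, some mean $u$ is within $2\xi/3$ of more than half of the means, and any such $u$ is within $\xi$ of $\nabla\phi(z)$. A union bound over the steps shows that a solver call with failure probability $\delta'$ costs $\tilde O(1+1/\eta)$ queries, with logarithmic dependence on $1/\delta'$.

\paragraph{Total cost}
Give the $j$-th call failure probability $\delta/(2j^2)$. An accurate run makes at most $2\bar T+1=\tilde O(1)$ calls. Every iteration that is not final has $a_t>\e_c/(3\lc)$, and $a_0$ does not depend on $\e$. Hence all tolerances satisfy $\epsilon_t=\Omega(\e)$ and $\eta_t=\Omega(\e^2)$, and each call costs $\tilde O(\e^{-2})$ queries. Theorems~\ref{thm:safe} and~\ref{thm:main} give the remaining claims. \qed

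\section{On the Form of the Statement}\label{app:examples}

Nothing here is used in the proofs. These one-dimensional examples account for the differences between our statement and a literal reading of the original.

\paragraph{The first tolerance}
One cannot take $\hat g(x_0)=g(x_0)$. Let $g(x)=-x+10100\,(x-1)_+^2$, so that $\X=[0,1.01]$. Let $f(x)=x^2/20+H(x)$, where $H(x)=4x^2$ for $|x|\le1/8$ and $H(x)=|x|-1/16$ otherwise. Take $x_0=\alpha=1$ and $\Delta_f=1>\max_{\X}f-f^*$. Then $\lc=1$ and $y_1=s_1=10/81<1/8$. If $a_0$ were $1$, the values $x_1=y_1$ and $\hat g(x_1)=0$ would meet the tolerances. The algorithm would stop at once with $-\bar\lambda g(\bar x)=10/81$, however small $\e_c$ is.

\paragraph{The last iteration}
In the same example, let $x_1=y_1$, $a_1=s_1$ and $\e_c=a_1\lambda_2$. The test with threshold $\e_c$ passes. For large $\e_p$ and $\e$, the last solve may return a point just to the right of $x_1$, where $-\lambda_2g>\e_c$. So the threshold has to be reduced. As for the last accuracy, a one-dimensional quadratic Lagrangian attains equality in the last inequality of \eqref{eq:std}. Thus $\e_p^2/(2M(\bar\lambda))$ is the largest gap that guarantees a gradient norm of at most $\e_p$.

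\paragraph{The constant $M$}
With absolute constants, $M$ cannot be replaced by $M_f$ in \eqref{eq:T}. For small $w>0$, let
\[
f(x)=\frac{(x-2)^2}{2},\qquad g(x)=\frac{x^2-1}{2}+\frac{(x-1+w)_+^2-w^2}{2w},\qquad \e_c=w^2 .
\]
Take $x_0=\tilde x=0$, $\alpha=\beta=(1+w)/2$, $\mu_f=M_f=1$, $L_g=2$, $\Delta_f=5$ and $R=3$. For $\lambda\in[3/4,1]$ we have $x_\lambda=1-\frac{(2\lambda-1)w}{\lambda+(1+\lambda)w}$, whose slack is $\Theta(w)$. By Lemma~\ref{lem:track}, all dual steps are shorter than $1/8$, those starting in $[3/4,1]$ have length $\Theta(w)$, and no iteration with $\lambda_{t+1}\ge3/4$ is final. So $T=\Omega(1/w)$, whereas the bound with $M_f$ would be $O(\ln(1/w))$.

\paragraph{The constant $R$}
Usmanova and Levy introduce $R$ as a bound on $\|x_0-x^*\|$, and use it as a diameter in the proof of their Lemma~6. Our definition covers the second meaning, and covers the first when $\tilde x=x_0$. With absolute constants, one cannot combine $R=\|x_0-x^*\|$ with the slack $\beta$ of a different point. Let $f(x)=(x-2)^2/2$, $g(x)=(x^2-1)/2$, $\beta=1/2$, $x_0=1-r$, $\alpha=r/2$ and $\Delta_f=4$, so that $M=1+8/r$. Feasibility of $y_t=2/(1+\lambda_t)$ forces $\lambda_t\ge1$, and Lemma~\ref{lem:track} gives $a_t\ge a_{t-1}/4$. Hence $T\ge\log_4(a_0/\e_c)$. With $R=r$, the coefficient of $\ln(1/\e_c)$ in \eqref{eq:T} would be $O(r)$. For a small fixed $r$, this is a contradiction as $\e_c\to0$.

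\end{document}
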